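# InfoFilter: Fitting Block Models to Arbitrary Graphs with Outlier Nodes via Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to fit a block model robustly is to discard $m$ nodes and approximate the remaining adjacency matrix, in spectral norm, by a matrix with $K$ blocks. The SubSearch heuristic attacks this problem by simulated annealing, without a polynomial-time guarantee. We determine, up to an additive constant in the factor, how many nodes an efficient algorithm must discard. For every graph and every $\varepsilon\in(0,1]$, our algorithm InfoFilter discards at most $(1/\varepsilon+3)m$ nodes, uses $O(K^{1+\varepsilon}\log 2K)$ blocks, and attains the optimal error up to a factor depending only on $\varepsilon$. With this many blocks, any discard factor below $1/\varepsilon-1$ is NP-hard to achieve, whatever factor is lost in the error. The outlier scores come from the posterior covariance of an adjacency row observed through Gaussian noise. When every community is much larger than $m$, the trade-off disappears: discarding $(2+\delta)m$ nodes leaves a graph that fits the original $K$-block model.

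## 1 INTRODUCTION

A block model summarizes a graph by a partition of its nodes into $K$ communities and a $K\times K$ connectivity matrix $\Gamma$. In the Stochastic Block Model (SBM), edges are drawn independently with the probabilities in $\Gamma$. Observed networks follow this model only approximately, and some of their nodes do not follow it at all.

Martins Bianco, Keribin and Naulet (2025) proposed to choose the nodes and the model together. Their method, SubSearch, seeks a set $S$ of $n-m$ nodes minimizing $\|A_S-\hat Q(S)\|$, where $\hat Q(S)$ is the block matrix fitted on $S$. They bound the estimation error in terms of this cost and of the overlap between the fitted and true communities. Neither quantity is controlled after polynomially many annealing steps, and they leave the theory of the cost function as future work.

We ask how well this objective can be minimized in polynomial time on an arbitrary graph. The difficulty is that an outlier node is both a row and a column. As a row, it is a point that belongs to no cluster. As a column, it is a corrupted coordinate of every other point, and it can split the true communities into many pieces. When $K$ is large, the outliers may also far outnumber each community, so a group cannot be trusted on account of its size.

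**Our Contributions**

- We give a polynomial-time algorithm whose losses in error and in discarded nodes are both independent of $n$ and $K$, using about $K^{1+\varepsilon}$ blocks (Theorem 3.1). It assumes no randomness, separation or minimum community size.
- We show that its discard factor $1/\varepsilon+O(1)$ is optimal, including the leading constant (Theorem 3.2). Thus a constant discard factor is possible exactly when the number of blocks may grow to $K^{1+\Omega(1)}$.
- For communities much larger than $m$, we show that $(2+\delta)m$ deletions suffice and that no extra blocks are needed (Theorem 3.3). This yields a bound on the error in $\Gamma$ that involves neither the attained cost nor an unknown overlap (Corollary 3.4).

### 1.1 Related Work

Acharya et al. (2022) introduced the spectral subgraph criterion for $K=1$. They optimized it approximately with an eigenvector filter in the style of Diakonikolas et al. (2019). Chen et al. (2025) improved the resulting edge-density estimates. Liu and Moitra (2022) and Ding et al. (2023, 2025) recover communities under node corruptions, assuming that the inliers follow an SBM with sufficient signal.

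Without outliers, projection followed by $K$-means approximates the spectral cost within $O(\sqrt K)$, by the arguments of Kumar and Kannan (2010) and Awasthi and Sheffet (2012). Sinop (2016) rounds subspaces to partitions in spectral norm. Clustering with outliers (Charikar et al., 2001) discards points but trusts all coordinates. We know of no earlier polynomial-time guarantee for the SubSearch objective with $K>1$ and $m>0$.

Our main tool is the identity between mutual information and estimation error (Guo et al., 2005; Palomar and Verdú, 2006). Eldan (2020) and El Alaoui and Montanari (2022) use Gaussian observations to trade entropy against covariance. Our balancing step is analogous to radial isotropy (Forster, 2002), which Hardt and Moitra (2013) connect to robust subspace recovery. The rounding step uses the filtering of Lin and Vitter (1992). The proof of Theorem 3.3 borrows from Steinhardt et al. (2018) the idea of representing each point by a well-spread average of other points.

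## 2 SETUP

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\langle M,M'\rangle=\operatorname{tr}(M^tM')$, $v^{\otimes}=vv^t$, and $\|v\|_Y^2=v^tYv$. Logarithms are natural. The letter $C$ denotes absolute constants, and $C_\delta$ denotes constants depending only on $\delta$.

A *density matrix* is a matrix $Y\succeq0$ of trace one. For an index set $B$, put $Y(B)=\sum_{i\in B}Y_{ii}$. We work with real arithmetic and, as is customary, treat semidefinite programs and eigendecompositions as solvable in polynomial time.

**Submatrices.** $A$ is the adjacency matrix of a simple graph on $[n]$. Its restriction to $S\times T$ is $A_{S\times T}$, and $A_S=A_{S\times S}$. Given a partition of $S$, let $P$ be the orthogonal projector that averages within parts. The fitted matrix is $\hat Q(S)=PA_SP$, and its block values form $\hat\Gamma$. By symmetry,

$$\|A_S-\hat Q(S)\|\le 2\|(\mathrm{Id}-P)A_S\|.\tag{1}$$

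Suppose that the indices of $M\succeq 0$ are split into two sets $F$ and $B$. For a density matrix $Y$, the triangle inequality for $\|M^{1/2}Y^{1/2}\|_{\rm Fr}$ gives

$$\langle Y,M\rangle^{1/2}\le\|M_F\|^{1/2}+\big(\|M\|\,Y(B)\big)^{1/2}.\tag{2}$$

**Gaussian Channels.** Let $X$ be a random vector and $G$ be side information, both taking finitely many values. For $Y\succ0$, let $O_Y=X+Y^{-1/2}\xi$, where $\xi$ is an independent standard Gaussian vector. Define

$$\mathcal I(Y)=I(X;O_Y\mid G),\qquad \mathcal M(Y)=\mathbb E\operatorname{Cov}(X\mid G,O_Y),\qquad \Sigma(Y)=\frac12\int_0^\infty\mathcal M(tY)\,dt .$$

The matrix I-MMSE identity states that $\nabla\mathcal I=\frac12\mathcal M$ (Palomar and Verdú, 2006). Since $\mathcal I(tY)$ increases from $0$ to the entropy $H(X\mid G)$,

$$\langle Y,\Sigma(Y)\rangle=H(X\mid G).\tag{3}$$

Clearly $\Sigma(cY)=\Sigma(Y)/c$. By the law of total covariance, $\mathcal M$ and $\Sigma$ decrease in the semidefinite order when $G$ is refined. They also decrease when $Y$ increases, because the noisier observation can be simulated from the cleaner one.

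**Problem Statement.** Define

$$\mathrm{OPT}=\min\|A_F-Z\Gamma Z^t\|.$$

The minimum is over sets $F$ with $|F|\ge n-m$, assignment matrices $Z\in\{0,1\}^{F\times K}$, and symmetric $K\times K$ matrices $\Gamma$. In particular, OPT is at most the smallest SubSearch cost. Nodes in $F$ are *inliers*, the others are *outliers*, and $z(i)$ is the label of $i$. The goal is to find a large set $S$ and a partition with few parts whose cost is comparable to OPT.

## 3 MAIN RESULTS

All proofs are in the supplementary material.

### 3.1 Error Bound

**Theorem 3.1.** *Let $N>K$ be an integer, let $\delta\in(0,1]$, and put*

$$\rho=2+\frac{1+\log K}{\log(N/K)}.$$

*On every graph, InfoFilter runs in expected time polynomial in $n$ and $1/\delta$. It returns a set $S$ with $|S|\ge n-(1+\delta)\rho m$ and a partition of $S$ into at most $CN\log N$ parts. With probability at least $1-e^{-n}$,*

$$\|A_S-\hat Q(S)\|\le C\delta^{-3/2}\sqrt\rho\;\mathrm{OPT}.$$

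Two choices of parameters illustrate the trade-off.

| Choice | Discarded nodes | Blocks | Error / OPT |
|---|---|---|---|
| $N=\lceil K(eK)^\varepsilon\rceil$, $\delta=\varepsilon/3$ | $(1/\varepsilon+3)m$ | $O(K^{1+\varepsilon}\log 2K)$ | $O(\varepsilon^{-2})$ |
| $N=2K$, $\delta=1$ | $O(m\log 2K)$ | $O(K\log 2K)$ | $O(\sqrt{\log 2K})$ |

Suppose that $A$ comes from an SBM with $m=\gamma n$ corrupted nodes, and let $d=\max(n\max_{kl}\Gamma_{kl},\log n)$. Then $\mathrm{OPT}=O(\sqrt d)$ with high probability (Lei and Rinaldo, 2015, Theorem 5.2). The first row of the table therefore recovers the edge-probability matrix within spectral error $O(\varepsilon^{-2}\sqrt d)$ on the retained inliers. These make up at least a fraction $1-(1/\varepsilon+4)\gamma$ of all nodes, whatever the value of $K$.

### 3.2 Lower Bound

**Theorem 3.2.** *Fix $\varepsilon\in(0,1/2)$ and $\alpha<1/\varepsilon-1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm does the following with probability $2/3$: given $(A,K,m)$ with $\mathrm{OPT}=0$, discard at most $\alpha m$ nodes and attain cost zero with $O(K^{1+\varepsilon}\log 2K)$ blocks. This holds even if the optimal communities all have the same size.*

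Since $\mathrm{OPT}=0$, the theorem applies to every finite approximation ratio. The best discard factor thus lies between $1/\varepsilon-1$ and $1/\varepsilon+3$.

### 3.3 Large Communities

In the hard instances, the outliers outnumber each community. In the opposite regime, the original model can be restored.

**Theorem 3.3.** *Fix $\delta\in(0,1)$. Suppose that $|F|\ge n-m$ and $\|A_F-Z\Gamma Z^t\|\le\sigma$, with $\sigma>0$. Suppose also that every community has at least $n_{\min}\ge C_\delta m$ inliers. Given $A$, $m$ and $\sigma$, one can find a set $S$ with $|S|\ge n-(2+\delta)m$ such that, for some extension of the labels to the outliers in $S$,*

$$\|A_S-Z_S\Gamma Z_S^t\|\le C_\delta\,\sigma .$$

*The expected running time is polynomial in $n$ and $|\log\sigma|$.*

A factor below $2$ would be Unique-Games-hard. To see this, pad any graph with isolated nodes, and take $K=1$, $\Gamma=0$ and $\sigma<1/C_\delta$. The discarded nodes then form a vertex cover, which is Unique-Games-hard to approximate within any constant below $2$ (Khot and Regev, 2008).

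**Corollary 3.4.** *In the setting of Theorem 3.3, given also $K$, one can compute a fit $\hat\Gamma$ with at most $K$ blocks such that, for some map $\phi:[K]\to[K]$,*

$$\sum_{k,l}|\Gamma_{kl}-\hat\Gamma_{\phi(k)\phi(l)}|\le \frac{C_\delta K^{3/2}\sigma}{n_{\min}}.$$

*The map is a permutation if the $\ell_1$ distances between rows of $\Gamma$ exceed the right-hand side.*

### 3.4 InfoFilter: Outlier Scores from a Gaussian Channel

Let $S$ be the current set, let $a_i\in\{0,1\}^S$ be the rows of $A_S$, and put $\kappa=16N$. We measure the quality of $S$ by the semidefinite program

$$\lambda(S)=\min\Big\{\Big\|\sum_{i,j}x_{ij}(a_i-a_j)^{\otimes}\Big\|\;:\;0\le x_{ij}\le y_j,\ \sum_jx_{ij}=1,\ \sum_jy_j\le\kappa\Big\}.\tag{4}$$

A small value gives a good fit.

**Lemma 3.5 (Rounding).** *In expected polynomial time, one can partition $S$ into $O(\kappa\log\kappa)$ parts with $\|A_S-\hat Q(S)\|\le33\sqrt{\lambda(S)}$.*

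A large value gives many well-separated rows.

**Lemma 3.6 (Witness).** *If $\lambda=\lambda(S)>0$, one can compute a density matrix $Y_0$, weights $\omega_i\ge0$, and a sampler for a random $N$-element set $J\subseteq\{i:\omega_i>0\}$ such that*

$$\|a_i-a_j\|_{Y_0}^2\ge\frac{\omega_i}2\quad\text{for distinct }i,j\in J,\qquad \mathbb P(i\in J)\le \frac{4N\omega_i}{\lambda}.$$

Let $U$ be a uniform element of $J$. From now on, $\Sigma$ refers to the channel with input $X=a_U$ and side information $J$. By (3), $\|\Sigma(Y)\|\ge\log N$ for every density matrix $Y\succ 0$. This bound can nearly be attained.

**Lemma 3.7 (Balancing).** *Let $0<\eta\le1/20$. In expected time polynomial in $n$ and $1/\eta$, one can find a positive definite density matrix $Y\succeq\eta Y_0$ such that, with probability at least $1-\eta$,*

$$\|\Sigma(Y)\|\le(1+8\eta)\log N.$$

The diagonal of $Y$ supplies the outlier scores. Informally, identifying $U$ takes $\log N$ nats, and its community accounts for at most $\log K$ of them. If $U$ is an inlier, nearly all the rest must be carried by outlier columns. Balancing ensures that a set of columns can carry a large share of the information only if it has large mass under $Y$.

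**Algorithm 1: InfoFilter**

```
Require: A, K, m, N, δ
η ← δ/28;   g ← log(N/K);   S_best ← [n]
repeat ⌈4n/δ⌉ times
    S ← [n]
    repeat ⌊(1+δ)ρm⌋ times, stopping early if λ(S) = 0
        compute Y₀ and the sampler for J               (Lemma 3.6)
        compute Y                                      (Lemma 3.7)
        with probability (g+1)/(ρg), delete a fresh sample of U from S
        otherwise, delete a node i drawn with probability Y_ii
        if λ(S) < λ(S_best), set S_best ← S
return S_best and its partition                        (Lemma 3.5)
```

**Convergence Properties.** Fix an optimal solution $(F,Z,\Gamma)$. The following statement drives the analysis.

**Proposition 3.8.** *If $\lambda(S)>320\rho\eta^{-3}\,\mathrm{OPT}^2$, the next deleted node is an outlier with probability at least $1/((1+14\eta)\rho)$.*

## 4 CONCLUSION

Efficient robust block modelling involves a trade-off between discarded nodes and extra blocks. With about $K^{1+\varepsilon}$ blocks, the optimal discard factor is $1/\varepsilon+O(1)$, and a constant-factor error is attainable at that price. Communities much larger than the outlier set escape the trade-off.

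The results are theoretical. The polynomial running times are large, and we report no experiments. The additive constant in the discard factor and the best dependence of the error on $\varepsilon$ remain open.

# SUPPLEMENTARY MATERIAL

## A PROOF OF THEOREM 3.1

### A.1 Rounding (Lemma 3.5)

We use the following consequence of the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $L$, whose mean has norm at most $\mu$. The sum has norm above $6\mu$ with probability at most $d\,2^{-6\mu/L}$.

Let $(x,y)$ solve (4). If $\lambda(S)=0$, every class of identical rows has $y$-mass at least one, so there are at most $\kappa$ classes. Otherwise, rescale the rows so that $\lambda(S)=1$.

*Dimension reduction.* Let $x_j$ be column $j$ of $x$, let $s_j$ be its sum, and put $V=\sum_{j:s_j>0}x_jx_j^t/s_j$. This matrix is positive semidefinite and doubly stochastic, and $\operatorname{tr}V\le\sum_jy_j\le\kappa$. If $\bar a_j$ is the $x_j$-weighted mean of the rows, then

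$$A_S^t(\mathrm{Id}-V)A_S=\sum_{i,j}x_{ij}(a_i-\bar a_j)^{\otimes}\preceq\mathrm{Id}.$$

At most $d=2\kappa$ eigenvalues of $V$ exceed $1/2$. Hence $A_S$ is within $\sqrt2$ of a matrix of rank at most $d$. Project the rows onto the top $d$ right singular vectors. This changes $A_S$ by at most $\sqrt 2$ and does not increase the objective of (4). We now work in $\mathbb R^d$.

*Reserve centers.* Put $c_i=\sum_jx_{ij}\|a_i-a_j\|^2$, so that $\sum_ic_i\le d$. The ball $\{j:\|a_i-a_j\|^2\le2c_i\}$ has $y$-mass at least $1/2$. Select disjoint balls greedily, in increasing order of $c_i$. This gives at most $2\kappa$ centers, and each $a_i$ is within squared distance $8c_i$ of one of them.

*Sampled centers.* Put $M_j=\sum_ix_{ij}(a_i-a_j)^{\otimes}$. Draw $s=\lceil48\kappa\log\kappa\rceil$ independent indices with probabilities $q_j\propto y_j+\operatorname{tr}M_j$. The normalizing constant is at most $3\kappa$. If $j$ is drawn $n_j\geq 1$ times, set $w_{ij}=x_{ij}n_j/(sq_j)$. Otherwise set $w_{ij}=0$.

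The matrix $\sum_{i,j}w_{ij}(a_i-a_j)^{\otimes}$ is a sum of $s$ independent terms of norm at most $3\kappa/s$, and its mean is at most $\mathrm{Id}$. Its norm is therefore at most $6$ with probability at least $0.9$.

Similarly, $\sum_jw_{ij}$ has mean one and independent terms in $[0,3\kappa/s]$. It is below $1/2$ with probability at most $e^{-s/(24\kappa)}\le1/d$. Assign the points for which this happens to their reserve centers. Their total squared distance has mean at most $8$, so it is at most $80$ with probability at least $0.9$.

*Assignment.* Suppose both events hold. The numbers $e_i=\sum_jw_{ij}\|a_i-a_j\|^2$ sum to at most $6d$. Make each unassigned point with $e_i>1/\log\kappa$ a singleton. There are at most $6d\log\kappa$ of them.

For any other unassigned point $i$, the centers within squared distance $4/\log\kappa$ have $w$-mass at least $1/4$. Choose one of them independently, with probability proportional to $w_{ij}$. The outer products of the resulting residuals have norm at most $4/\log\kappa$, and their sum has mean at most $24\,\mathrm{Id}$. The sum has norm at most $144$ with probability at least $0.9$.

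Thus, with probability at least $0.7$, the matrix of all residuals has norm at most $\sqrt{224}<15$. Replacing centers by part means cannot increase this norm. Undoing the projection and applying (1) gives cost at most $2(15+\sqrt2)<33$. Success can be checked, so we repeat until it occurs. ∎

### A.2 The Witness (Lemma 3.6)

By the minimax theorem, there is a density matrix $Y_0$ such that the minimum of $\sum x_{ij}d_{ij}$ over the constraints of (4) equals $\lambda$, where $d_{ij}=\|a_i-a_j\|_{Y_0}^2$. Linear programming duality gives numbers $\omega_i$ and $\zeta\ge0$ with

$$\sum_i(\omega_i-d_{ij})_+\le\zeta\quad\text{for all }j,\qquad \sum_i\omega_i\ge\lambda+\kappa\zeta .$$

Replacing each $\omega_i$ by its positive part preserves both inequalities. Let $\pi$ be the probability distribution proportional to $\omega$. Then $\pi_i\le\omega_i/\lambda$, and for every $j$,

$$\pi\{i:d_{ij}\le\omega_i/2\}\le\frac{2\zeta}{\sum_i\omega_i}\le\frac2\kappa .$$

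Draw $i_1,\dots,i_{2N}$ independently from $\pi$. Call position $u$ *spoiled* if $d_{i_ui_v}\le\omega_{i_u}/2$ for some $v\ne u$. Each position is spoiled with probability at most $4N/\kappa=1/4$. Hence at least $N$ positions are unspoiled with probability at least $1/2$.

Repeat until this happens, and let $J$ consist of the nodes at the first $N$ unspoiled positions. They are distinct and separated as required. Moreover, $\mathbb P(i\in J)\le2\cdot2N\pi_i\le4N\omega_i/\lambda$. ∎

### A.3 Balancing (Lemma 3.7)

*A posterior bound.* Let $p_i$ be the posterior probability of $U=i$ given $J$, the observation $O_{tY}$, and possibly some function of $U$. Let $L_i$ be the Gaussian likelihood of $i$. On the event $U=i$, we have $p_j\le\min(1,L_j/L_i)\le\sqrt{L_j/L_i}$. For distinct $i,j\in J$, it follows that

$$\mathbb E[p_ip_j\mid J]=\frac1N\,\mathbb E[p_j\mid J,U=i]\le\frac1N\,e^{-t\|a_i-a_j\|_Y^2/8}.$$

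With $\Delta_i=\min_{j\in J\setminus\{i\}}\|a_i-a_j\|_Y^2$, we obtain

$$\mathbb E[p_i(1-p_i)\mid J]\le\frac1N\min\{1,\,Ne^{-t\Delta_i/8}\}.\tag{5}$$

*Estimating $\Sigma$.* Put $h=\log N$, $s=|S|$ and $Y_{\rm base}=\eta Y_0+\eta\,\mathrm{Id}/s$. We only use density matrices $Y\succeq Y_{\rm base}$. Distinct $0/1$ rows then have squared $Y$-distance at least $\eta/n$. By (5),

$$\operatorname{tr}\mathcal M(tY)\le n\,\mathbb E\sum_ip_i(1-p_i)\le nNe^{-t\eta/(8n)}.$$

So the integral defining $\Sigma(Y)$ can be truncated at a value polynomial in $n/\eta$, with error at most $\eta h/2$.

Sample $t$ uniformly from the truncated range, sample $(J,U,\xi)$, and compute the posterior covariance by Bayes' rule. Its entries are bounded by one. By Hoeffding's inequality, polynomially many samples estimate $\Sigma(Y)$ within $\eta h$ in norm, with exponentially small failure probability.

*A potential.* Define

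$$f(Y)=\int_0^\infty\big(\mathcal I(tY)-\mathcal I(t\,\mathrm{Id})\big)\frac{dt}t .$$

The I-MMSE identity gives, for $Y,Y'\succ0$,

$$f(Y')-f(Y)=\int_0^1\big\langle Y'-Y,\ \Sigma(Y+u(Y'-Y))\big\rangle\,du .$$

Along the segment, the covariance at time $t$ is dominated by $\mathcal M(tc\,\mathrm{Id})$ for some $c>0$, which is integrable by (3). This justifies both the convergence of $f$ and the exchange of integrals.

Thus $f$ is increasing, and (3) gives $f(cY)=f(Y)+h\log c$. Our matrices lie between $\eta\,\mathrm{Id}/s$ and $\mathrm{Id}$, so $f$ varies by at most $h\log(s/\eta)$ among them.

*The iteration.* Start from any density matrix $Y\succeq Y_{\rm base}$. If the estimate of $\Sigma(Y)$ has norm at most $(1+7\eta)h$, stop. In that case $\|\Sigma(Y)\|\le(1+8\eta)h$.

Otherwise, the top unit eigenvector $v$ of the estimate satisfies $v^t\Sigma(Y)v\ge(1+6\eta)h$. Set

$$V=Y_{\rm base}+(1-2\eta)vv^t,\qquad \theta=\eta^2/s,\qquad Y'=\frac{Y+\theta V}{1+\theta}.$$

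Then $Y'$ is a density matrix dominating $Y_{\rm base}$. Since $\theta V\preceq\eta Y$, monotonicity and homogeneity give $\Sigma(Y+uV)\succeq\Sigma(Y)/(1+\eta)$ for $0\le u\le\theta$. Hence

$$f(Y')-f(Y)\ge\theta h\,\frac{(1-2\eta)(1+6\eta)}{1+\eta}-h\log(1+\theta)\ge\theta\eta h .$$

If all estimates are accurate, there are at most $s\eta^{-3}\log(s/\eta)$ updates. We cap the iteration at this length and choose the sample size so that all estimates are accurate with probability at least $1-\eta$. ∎

### A.4 Finding an Outlier (Proposition 3.8)

Write $\sigma=\mathrm{OPT}$, $\lambda=\lambda(S)$, $h=\log N$ and $g=\log(N/K)$. Note that $\rho g=(g+1)+h$. Suppose that balancing succeeded, and put

$$B=S\setminus F,\qquad b=\mathbb P(U\in B),\qquad q=Y(B).$$

For the analysis only, consider a second channel with more side information. Besides $J$, it reveals the label $z(U)$ if $U$ is an inlier, and $U$ itself if $U$ is an outlier. Let $\Sigma^*$ be its integrated covariance at $Y$. We establish three properties of $\Sigma^*$.

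*It has small norm.* Side information reduces covariance, so

$$\|\Sigma^*\|\le\|\Sigma(Y)\|\le(1+8\eta)h.\tag{6}$$

*It has large inner product with $Y$.* Let $N_k$ be the number of inliers of community $k$ in $J$. Then $\mathbb E\sum_kN_k=(1-b)N$. By (3), the convexity of $x\log x$, and the inequality $x\log x\ge x-1$,

$$\langle Y,\Sigma^*\rangle=\mathbb E\sum_{k=1}^K\frac{N_k}N\log N_k\ \ge\ (1-b)\log\frac{(1-b)N}K\ \ge\ g-b(g+1).\tag{7}$$

*Its inlier block is small.* For $i\in S\cap F$, let $r_i$ be row $i$ of $A_F-Z\Gamma Z^t$, restricted to $S\cap F$. Then $\sum_ir_i^{\otimes}\preceq\sigma^2\,\mathrm{Id}$.

If $U$ is an outlier, the posterior covariance vanishes. Otherwise the posterior is supported on inliers of a single community. The inlier block of its covariance is then

$$\frac12\sum_{i\ne j}p_ip_j(r_i-r_j)^{\otimes}\preceq2\sum_ip_i(1-p_i)\,r_i^{\otimes}.$$

Since $Y\succeq\eta Y_0$, Lemma 3.6 gives $\Delta_i\ge\eta\omega_i/2$. As $N\ge2$,

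$$\int_0^\infty\min\{1,Ne^{-t\Delta_i/8}\}\,dt=\frac{8(1+h)}{\Delta_i}\le\frac{40h}{\eta\omega_i}.$$

Combining this with (5) and the bound on $\mathbb P(i\in J)$, we find

$$\Sigma^*_{S\cap F}\preceq\sum_{i\in S\cap F:\ \omega_i>0}\frac{\mathbb P(i\in J)}N\cdot\frac{40h}{\eta\omega_i}\,r_i^{\otimes}\preceq\frac{160h\sigma^2}{\eta\lambda}\,\mathrm{Id}.\tag{8}$$

*Conclusion.* Apply (2) to $\Sigma^*$, and use $(u+v)^2\le\frac2\eta u^2+(1+\eta)v^2$. By (6)–(8),

$$g-b(g+1)\le\frac{320h\sigma^2}{\eta^2\lambda}+(1+10\eta)hq .$$

The hypothesis on $\lambda$ and the inequality $h\le\rho g$ bound the first term on the right by $\eta g$. The probability of deleting an outlier is therefore

$$\frac{(g+1)b+hq}{\rho g}\ge\frac{1-\eta}{(1+10\eta)\rho}.$$

Balancing succeeds with probability at least $1-\eta$. For $\eta\le1/28$, we have $(1-\eta)^2/(1+10\eta)\ge1/(1+14\eta)$, which proves the claim. ∎

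### A.5 Completing the Proof

Consider one run without its deletion cap. Let $\tau$ be the number of deletions made before $\lambda(S)\le320\rho\eta^{-3}\mathrm{OPT}^2$ first holds. This time is finite, since $\lambda(S)=0$ when $|S|\le\kappa$.

There are at most $m$ outliers, so Proposition 3.8 gives

$$\mathbb E\tau\le(1+14\eta)\rho m=(1+\delta/2)\rho m.$$

By Markov's inequality, $\tau\le(1+\delta)\rho m$ with probability at least $\delta/4$. All runs therefore fail with probability at most $e^{-n}$. Applying Lemma 3.5 to $S_{\rm best}$ proves the theorem. ∎

## B PROOF OF THEOREM 3.2

Let $t=\lceil1/\varepsilon\rceil\ge3$. Then $(t-1)(1+\varepsilon)<t$ and $\alpha<t-1$. Choose $\theta>0$ with $\alpha/(1-\theta)<t-1$. Dinur et al. (2005) proved that minimum vertex cover in $t$-uniform hypergraphs is NP-hard to approximate within any constant below $t-1$.

Take such a hypergraph, with $p$ vertices and edge set $E$, and let $r$ be an integer chosen below. Build a bipartite graph with two kinds of nodes.

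- For each vertex $v$ and value $c\in[r]$, create $r$ copies of a node $(v,c)$.
- For each $e\in E$ and $x\in[r]^e$, create one node $(e,x)$. Join it to all copies of $(v,x_v)$, for every $v\in e$.

Set $K=pr+|E|r^{t-1}$. Let $k$ be the minimum cover size, which we may guess by trying all values, and set $m=kr^2$.

*The optimum is zero.* Delete all nodes $(v,c)$ with $v$ in a minimum cover. Group the copies of each remaining node $(v,c)$. For each $e$, choose one of its vertices in the cover, and group the nodes $(e,x)$ that agree outside this coordinate. This gives at most $K$ groups, each of size $r$. Nodes in the same group have identical neighborhoods, so $\mathrm{OPT}=0$.

*A solution gives a cover.* Suppose that $S$ omits at most $\alpha m$ nodes and has a zero-cost partition into $O(K^{1+\varepsilon}\log2K)$ parts. Call $c$ *alive* for $v$ if some copy of $(v,c)$ belongs to $S$. Let $\mathcal C$ be the set of vertices with fewer than $\theta r$ alive values. Each such vertex accounts for at least $(1-\theta)r^2$ deletions, so $|\mathcal C|\le\alpha k/(1-\theta)$.

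Suppose that an edge $e$ misses $\mathcal C$. Then $S$ contains at least $(\theta r)^t-\alpha pr^2$ nodes $(e,x)$ whose coordinates are all alive. These nodes have distinct rows in $A_S$, so they lie in distinct parts.

However, $K\le(p+|E|)r^{t-1}$ and $(t-1)(1+\varepsilon)<t$. If $r$ is a sufficiently large polynomial in $p+|E|$, this exceeds the allowed number of parts. Hence $\mathcal C$ is a cover, and it approximates the minimum within $\alpha/(1-\theta)<t-1$. The graph has polynomial size because $t$ is fixed. ∎

## C PROOFS FOR LARGE COMMUNITIES

### C.1 Proof of Theorem 3.3

The case $m=0$ is immediate. Otherwise, rescale $A$ and $\Gamma$ so that $\sigma=1$. Let $\theta=10^{-4}\delta$ and $\ell=\lceil m/\theta^2\rceil$, and assume $n_{\min}\ge5\ell$. Let $B=[n]\setminus F$. For the rectangular matrices $W$, $Z$ and $\Pi$ below, a single set subscript selects rows.

**First stage.** We maintain a row set $S$ and a column set $T\subseteq S$, both initially $[n]$. Only removals from $S$ count as deletions. We abort after $\ell$ removal steps, so that $|[n]\setminus T|\le\ell$ throughout.

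Let $a_i$ be the rows of $A_{S\times T}$. Let $\mu_k$ be their mean over the inliers of community $k$ in $S$. Let $R$ be the matrix with rows $a_i-\mu_{z(i)}$, for $i\in S\cap F$. The inlier columns of $R$ form a matrix of norm at most one, and $\|R\|$ cannot increase when $S$ or $T$ shrinks. We maintain a known number $\beta\ge1/\theta$ with $\|R\|^2\le\beta$, starting from $\beta=\|A\|^2+1/\theta$.

Call a probability vector on $T$ *admissible for $i$* if its entries are at most $1/(4\ell)$ and it is supported on $\{j:\|a_i-a_j\|^2\le2\beta\}$. For an inlier, the uniform distribution on the inliers of its community in $T$ is admissible. A node with no admissible vector is therefore an outlier, and we remove it from $S$ and $T$.

When no such node remains, compute

$$\lambda=\min_W\|\mathcal E(W)\|,\qquad \mathcal E(W)=\sum_{i\in S,\,j\in T}W_{ij}(a_i-a_j)^{\otimes},$$

over matrices $W$ with admissible rows. Let $W$ be a minimizer. There are two cases.

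*Case 1: $\lambda\le\beta/144$.* If $\beta<2/\theta$, end the stage. Otherwise, halve $\beta$. We check that this preserves the invariant.

By Jensen's inequality, $\|A_{S\times T}-WA_T\|\le\sqrt\lambda$. Put $D=S\setminus T$ and $B'=B\cap T$. Each row of $W$ has squared norm at most $1/(4\ell)$, so $\|W_D\|\le 1/2$ and $\|W_{B'}\|\le1/2$.

Let $H=(\mathrm{Id}_{B'\times T}-W_{B'})^t$, which has norm at most $3/2$. The symmetry of $A_T$ gives $\|A_TH\|\le\sqrt\lambda$. Consequently,

$$\|A_{D\times T}H\|\le\|W_D\|\,\|A_TH\|+\sqrt\lambda\,\|H\|\le2\sqrt\lambda .$$

Hence $\|RH\|\le3\sqrt\lambda$. The outlier columns of $R$ form the matrix $RH+RW_{B'}^t$, so $\|R\|\le1+3\sqrt\lambda+\|R\|/2$. It follows that

$$\|R\|\le2+\sqrt\beta/2\le\sqrt{\beta/2}.$$

*Case 2: $\lambda>\beta/144$.* Duality gives a density matrix $Y$ on $T$ for which the numbers

$$\varphi_i=\min_{w\text{ admissible for }i}\ \sum_jw_j\|a_i-a_j\|_Y^2$$

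sum to $\lambda$. With probability $\theta$, draw $i$ with probability $\varphi_i/\lambda$ and remove it from $S$ and $T$. Otherwise, draw $i$ with probability $Y_{ii}$ and remove it from $T$ only.

Put $q=Y(B\cap T)$ and $p=\sum_{i\in S\cap F}\varphi_i/\lambda$. Every community keeps at least four fifths of its inliers in $T$. Using the uniform admissible vectors and then (2),

$$p\lambda\le\tfrac52\langle Y,R^tR\rangle\le5(1+\beta q),\qquad\text{so}\qquad p\le720(\theta+q).$$

*Counting removals.* Let $L$ be the number of steps in Case 2. Each outlier leaves each of $S$ and $T$ at most once. Summing over these steps therefore gives

$$(1-\theta)\,\mathbb E\sum q\le m,\qquad \theta\,\mathbb E\sum(1-p)\le m.$$

The expected number of inliers deleted from $S$ is $\iota=\theta\,\mathbb E\sum p$. Hence $\theta\,\mathbb EL\le m+\iota$ and $\iota\le720\theta(3m+\iota)$. It follows that $\iota\le2880\theta m$.

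There are at most $L+m$ removal steps in all, and $\mathbb EL+m\le3m/\theta$. The stage thus aborts with probability at most $3\theta$.

**Extending the labels.** Suppose the stage ends normally. Write $M\approx M'$ when $\|M-M'\|$ is bounded by a computable constant depending only on $\theta$.

Independently for each outlier $i\in S$, draw $j$ from row $i$ of $W$, conditioned on $j\in F$. The conditioning event has probability at least $3/4$. Give $i$ the label $z(j)$, and put $v_i=a_i-\mu_{z(j)}$. Then

$$\|v_i\|^2\le6\beta,\qquad \sum_i\mathbb E\,v_i^{\otimes}\preceq\tfrac83\big(\mathcal E(W)+R^tR\big)\preceq6\beta\,\mathrm{Id}.$$

We use Theorem 1.4 of Marcus et al. (2015). If independent, finitely supported random vectors satisfy $\sum\mathbb E\,u_i^{\otimes}=\mathrm{Id}$ and $\mathbb E\|u_i\|^2\le1$, then $\|\sum u_i^{\otimes}\|\le4$ for some outcome. After rescaling and padding with deterministic vectors, this gives labels with $\|\sum v_i^{\otimes}\|\le24\beta$. Only their existence is needed.

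Let $Z$ now denote the resulting assignment matrix on $S$, and let $\mu$ be the matrix with rows $\mu_k$. We have shown that $A_{S\times T}\approx Z\mu$.

Let $\Pi$ be the $S\times T$ matrix whose row $i$ is uniform on the inliers in $T$ with label $z(i)$. Its rows sum to one and its columns sum to at most two, so $\|\Pi\|\le\sqrt2$. Also $\Pi Z_T=Z$. Therefore

$$A_{S\times T}\approx\Pi Z_T\mu\approx\Pi A_T.$$

Restricting to the rows in $T$ and transposing gives $A_T\approx A_T\Pi_T^t$. Since $\Pi$ vanishes on outlier columns, we also have $\Pi A_T\Pi^t\approx Z\Gamma Z^t$. Together these give

$$A_{S\times T}\approx Z\Gamma Z_T^t.\tag{9}$$

Finally, $W_DA_T\approx A_{D\times T}\approx\Pi_DA_T$. Applying this on both sides yields

$$W_DA_TW_D^t\approx\Pi_DA_T\Pi_D^t\approx Z_D\Gamma Z_D^t.\tag{10}$$

**Second stage.** Only the block $D\times D$ remains to be controlled. The matrix $E=A_D-W_DA_TW_D^t$ is computable. By (10), its inlier block has norm at most a known constant $c_\theta$.

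While $\|E\|>c_\theta/\theta$, take a unit eigenvector $v$ for an eigenvalue of largest modulus. Draw $i$ with probability $v_i^2$, delete it from $S$, and remove its row and column from $E$.

Let $x$ be the probability that $i$ is an outlier, and let $u$ be $v$ with its outlier coordinates set to zero. After changing the sign of $E$ if necessary, $E\succeq\|E\|(2vv^t-\mathrm{Id})$. Hence

$$c_\theta(1-x)\ge u^tEu\ge\|E\|(1-x)(1-2x),$$

which implies $x\ge(1-\theta)/2$.

When this stage ends, (9), (10) and the bound $\|E\|\le c_\theta/\theta$ give $\|A_S-Z_S\Gamma Z_S^t\|\le C_\delta$.

The expected number of deletions over both stages is at most

$$2880\theta m+\frac{2m}{1-\theta}\le(2+\delta/2)m.$$

By Markov's inequality, with probability at least $\delta/6-3\theta\ge\delta/12$, the procedure does not abort and deletes at most $(2+\delta)m$ nodes. Both conditions can be checked, so we repeat until they hold. ∎

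### C.2 Proof of Corollary 3.4

Let $Q=Z_S\Gamma Z_S^t$ and $\tau=C_\delta\sigma$ be as in Theorem 3.3. Let $\tilde A$ be a best symmetric approximation of $A_S$ of rank at most $K$. Then

$$\|A_S-\tilde A\|\le\tau,\qquad \|\tilde A-Q\|_{\rm Fr}\le2\sqrt{2K}\,\tau.$$

Apply a constant-factor $K$-means algorithm (Kanungo et al., 2004) to the rows of $\tilde A$. Since $Q$ has at most $K$ distinct rows, the resulting projector satisfies $\|(\mathrm{Id}-P)\tilde A\|_{\rm Fr}\le C\sqrt K\,\tau$. For $\Delta=PA_SP-Q$, it follows that

$$\|\Delta\|_{\rm Fr}\le\|P(A_S-\tilde A)P\|_{\rm Fr}+2\|(\mathrm{Id}-P)\tilde A\|_{\rm Fr}+\|\tilde A-Q\|_{\rm Fr}\le C\sqrt K\,\tau .$$

Every community has at least $\nu=n_{\min}/2$ inliers in $S$. Independently for each $k$, choose one of them, $i_k$, uniformly at random, and let $\phi(k)$ be its fitted label. The loss to be bounded is then $\sum_{k,l}|\Delta_{i_ki_l}|$.

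By the Cauchy–Schwarz inequality, its off-diagonal part has expectation at most $K\|\Delta\|_{\rm Fr}/\nu$. The matrix $\Delta$ has rank at most $2K$, and $\sum_i|\Delta_{ii}|$ is at most its nuclear norm. So the diagonal part has expectation at most $\sqrt{2K}\,\|\Delta\|_{\rm Fr}/\nu$. Some choice of $\phi$ therefore satisfies the stated bound.

If $\phi(k)=\phi(k')$ with $k\ne k'$, the triangle inequality bounds the $\ell_1$ distance between rows $k$ and $k'$ of $\Gamma$ by the total loss. This proves the last assertion. ∎
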